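# The limits of prediction in abundant regressions: a phase transition at diagonal dominance

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how well the response of an abundant normal regression can be predicted from $n\le p$ cases, without assuming that $\Delta=\operatorname{var}(X|Y)$ has bounded eigenvalues or a sparse inverse. We assume that the diagonals of $\Delta$ and $\Delta^{-1}$ are bounded and that the signal rate is at least $h\in[1,p]$. In each row of $\Delta^{-1}$, the absolute off-diagonal sum is at most $\vartheta\le2$ times the diagonal element. With all rates capped at one, the minimax mean squared prediction error, relative to $\operatorname{var}(Y)$, has order $1/h+p/(nh^2)$ for fixed $\vartheta<1$ and order $p/(nh)$ for fixed $\vartheta>1$. At $\vartheta=1$ it has order $(p/n)^{1/2}/h$ up to logarithmic factors, provided that $n\ge p^{1/3}$. The exponent $1/3$ cannot be lowered. When $n\ge p^{1/2}$ we find the risk up to logarithmic factors uniformly in $\vartheta$, including a transition window of width $(n/p)^{1/2}$.

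**AMS 2000 subject classifications:** Primary 62J05; secondary 62C20, 62H12.

**Keywords and phrases:** Diagonal dominance, inverse regression, minimax lower bound, signal rate.

**Contents:** 1. Introduction. 2. Preliminaries. 3. Lower bounds. 4. Methods that attain the bounds. 5. Discussion. Appendix A: Preliminary results. Appendix B: Proofs.

## 1. Introduction

Suppose that a real response $Y$ and a vector $X$ of $p$ predictors $X^{(j)}$ have a nonsingular normal distribution, so that
$$Y=\mu_Y+\beta^T(X-\mu_X)+\epsilon,\tag{1}$$
with $\epsilon$ independent of $X$. Write $\sigma_Y^2=\operatorname{var}(Y)$, $\sigma_{XY}=\operatorname{cov}(X,Y)$, $\Sigma=\operatorname{var}(X)$, $\Delta=\operatorname{var}(X|Y)$ and $\Omega=\Delta^{-1}$. Given $n$ independent cases, we wish to predict the response $Y_N$ of a new case from $X_N$. The signal rate is
$$h(p)=\sigma_{XY}^T\Omega\,\sigma_{XY}/\sigma_Y^2=\beta^T\Sigma\beta/\operatorname{var}(\epsilon),$$
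and the regression is called abundant if $h(p)\to\infty$.

Cook, Forzani and Rothman (2013) showed that abundance can replace sparsity of $\beta$ when $n<p$, if enough is known about $\Delta$. With $h(p)\asymp p$, their prediction error is $O_p(n^{-1/2})$ when $\Delta$ is known. It is $O_p\{(\log p/n)^{1/2}\}$ when the eigenvalues of $\Delta$ are bounded away from $0$ and $\infty$ and $\Omega$ has a bounded number of nonzero off-diagonal elements. They suggested that conditions on the rows of $\Omega$, like those of Ravikumar et al. (2011) and Cai, Liu and Luo (2011), might also be enough. By comparing particular estimators, they argued that knowing $\Delta$ is worth more than knowing $\Sigma$.

Later work gave upper bounds in related models for principal component regression (Dicker and Foster, 2013; Bing et al., 2021), partial least squares (Cook and Forzani, 2019) and minimum-norm least squares (Bunea, Strimas-Mackey and Wegkamp, 2022). Dang, Patil and Rinaldo (2026) found minimax rates for predictors measured with isotropic error, when $p\asymp n$ and the covariance class is closed under rotation. These methods are invariant under rotation of $X$, and so they make no use of the rows of $\Omega$. Diagonal dominance and the related condition of total positivity have been used for other purposes. Kelner et al. (2020) recovered sparse graphs without eigenvalue bounds, and Soloff, Guntuboyina and Jordan (2020) estimated dense precision matrices under a loss that averages over eigenvalues. Neither result directly controls prediction along a dense direction.

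In this article we ask how far the assumptions on $\Omega$ can be weakened, and what accuracy is then possible. We bound only the diagonals of $\Delta$ and $\Omega$ and the ratio
$$\vartheta(\Delta)=\max_j\sum_{k\ne j}|\Omega_{jk}|/\Omega_{jj}.\tag{2}$$
This is the largest $\ell_1$ norm of the coefficients in the regression of one predictor on the others, given $Y$. Suppose that $\vartheta(\Delta)\le\vartheta\le2$ and $h(p)\ge h$, where $1\le h\le p$ and $n\le p$. The minimax relative mean squared error then has the following orders, each capped at one.

| Constraint | Minimax risk | Risk when $h=p$ |
|---|---|---|
| fixed $\vartheta<1$ | $1/h+p/(nh^2)$ | $1/p$ |
| $\vartheta=1$ and $n\ge p^{1/3}$, up to logarithms | $(p/n)^{1/2}/h$ | $(np)^{-1/2}$ |
| fixed $\vartheta>1$ | $p/(nh)$ | $1/n$ |

Thus root-$n$ prediction at $h=p$ needs neither sparsity nor an upper bound on the eigenvalues of $\Delta$. For fixed $\vartheta>1$ it cannot be improved, even if $\Sigma$ is known. At $\vartheta=1$ and $n\ge p^{1/3}$, consistency needs essentially no more signal than it would if $\Delta$ were known. This fails when $n=p^\alpha$ with $\alpha<1/3$.

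The upper bounds in the first and last rows are of a familiar kind; compare Bickel and Levina (2004) and Bunea, Strimas-Mackey and Wegkamp (2022). To our knowledge, the location of the transition, the rates at and near it, and the role of $p^{1/3}$ are new.

## 2. Preliminaries

Throughout we assume that
$$40\le n\le p,\qquad 1\le h\le p,\qquad 0\le\vartheta\le2,$$
and we fix a constant $M\ge5$. The letters $c$ and $C$ denote positive constants that depend only on $M$ and may change from line to line. We write $\ell=\log p$, $\delta=\max(\vartheta-1,0)$ and $\kappa^2=p/(nh)$. The $k$th largest eigenvalue of a matrix is $\lambda_k(\cdot)$, and $\preceq$ is the semidefinite order.

Let $\mathcal D(\vartheta)$ be the set of positive definite $\Delta$ with $\vartheta(\Delta)\le\vartheta$ and with $\Delta_{jj}\le M$ and $\Omega_{jj}\le M$ for all $j$. Let $\mathcal P(\vartheta)$ be the set of normal distributions with $\Delta\in\mathcal D(\vartheta)$ and $h(p)\ge h$. The risk of a prediction is $\mathrm E(\widehat Y_N-Y_N)^2/\sigma_Y^2$, and the minimax risk is
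$$\mathcal R(\vartheta)=\inf_{\widehat Y_N}\ \sup_{\mathcal P(\vartheta)}\ \mathrm E(\widehat Y_N-Y_N)^2/\sigma_Y^2 .$$
The infimum is over all measurable functions of the data and $X_N$, linear or not.

The population regression has risk $1/\{1+h(p)\}$, so
$$\mathcal R(\vartheta)\ge 1/(2h).\tag{3}$$
For the same reason, the minimax risk for estimating $\mathrm E(Y_N|X_N)$ differs from $\mathcal R(\vartheta)$ by at most $1/h$. The criterion $D_N$ of Cook, Forzani and Rothman (2013) is $\widehat Y_N-\mathrm E(Y_N|X_N)-(\bar Y-\mu_Y)$. We use the prediction error itself, because the last term would conceal rates faster than $n^{-1/2}$.

Gershgorin's theorem and the inequality $\Omega_{jj}\ge1/\Delta_{jj}$ give, for $\Delta\in\mathcal D(\vartheta)$,
$$\lambda_p(\Delta)\ge\frac1{3M},\qquad \operatorname{tr}\Delta\le Mp,\qquad \lambda_1(\Delta)\le\frac M{1-\vartheta}\ \text{ if }\vartheta<1.\tag{4}$$
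Eigenvalues of order $p$ are possible when $\vartheta=1$. For instance, suppose that disjoint groups of predictors share random effects, so that $\Delta=I_p+\sum_i\tau_iv_iv_i^T$. Here $\tau_i\ge0$ and the $v_i\in\{0,\pm1\}^p$ have disjoint supports of sizes $p_i\ge1$. Then
$$\Omega=I_p-\sum_i\frac{\tau_i}{1+\tau_ip_i}v_iv_i^T,\qquad \vartheta(\Delta)=\max_i\frac{\tau_i(p_i-1)}{1+\tau_i(p_i-1)}<1.\tag{5}$$
The two normal inverse regression designs simulated by Cook, Forzani and Rothman (2013) have $\vartheta(\Delta)=0$ and $\vartheta(\Delta)=180/181$.

Our results are expressed through
$$K=\begin{cases}(1-\vartheta)^{-1},&\vartheta\le1-(n/p)^{1/2},\\ (p/n)^{1/2},&|\vartheta-1|\le(n/p)^{1/2},\\ (\vartheta-1)\,p/n,&\vartheta\ge1+(n/p)^{1/2},\end{cases}
\qquad r=\min\Big\{1,\ \frac Kh+\frac p{nh^2}\Big\}.\tag{6}$$
The term $p/(nh^2)$ is the cost of estimating $\sigma_{XY}$. The factor $K\ge1$ is the cost of not knowing $\Delta$. When $\vartheta\ge1$ we have $r\asymp\min(1,K/h)$.

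## 3. Lower bounds

### 3.1. General $\vartheta$

**Proposition 3.1.** *Under the assumptions of Section 2, $\mathcal R(\vartheta)\ge cr$. More specifically:*

*(a) $\mathcal R(\vartheta)\ge c\min\{1,\ 1/h+p/(nh^2)\}$, even if it is known that $\Delta=I_p$.*

*(b) $\mathcal R(\vartheta)\ge c\min(1,K_0/h)$, where $K_0=\min\{K,(p/n)^{1/2}\}$.*

*(c) $\mathcal R(\vartheta)\ge c\min(1,\delta\kappa^2)$, even if $\Sigma$ is known.*

In the example behind part (b), the predictors that carry the signal also share a random effect. Other predictors measure that effect accurately, which makes the signal rate large, but the data do not reveal which predictors these are. In part (c), a small departure from diagonal dominance leaves room to embed a regression on $2n$ group totals with unknown coefficients. Part (c) shows that the limited value of knowing $\Sigma$ is a feature of the problem for fixed $\vartheta>1$, whatever estimator is used.

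### 3.2. $\vartheta=1$ with few cases

When $n$ is small, many unidentified groups can conceal one another. The risk is then larger than Proposition 3.1 indicates.

**Proposition 3.2.** *Under the assumptions of Section 2, for each integer $d\ge2$ there is a constant $c_d>0$ such that*
$$\mathcal R(1)\ge c_d\min(1,K_d/h),\qquad K_d=\Big(\frac pn\Big)^{1/2}\Big(\frac p{n^{4d-5}\log^2p}\Big)^{(d-1)/(2d)}.$$

The factor $K_2$ exceeds $(p/n)^{1/2}$ by a power of $p$ whenever $n=p^\alpha$ with $\alpha<1/3$. Taking $d$ large shows that, if $n=p^{o(1)}$, consistency at $\vartheta=1$ requires $h\ge p^{1-o(1)}$. We will see that $h\gg(p/n)^{1/2}$ suffices for every fixed $\vartheta<1$.

### 3.3. Rotation invariant methods

Call a method rotation invariant if $\widehat Y_N$ is unchanged when $X_1,\dots,X_n,X_N$ are multiplied by a common orthogonal matrix. On unstandardized predictors, this includes ridge regression, principal component regression, partial least squares and both Moore-Penrose estimators of Cook, Forzani and Rothman (2013).

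**Proposition 3.3.** *Under the assumptions of Section 2, every rotation invariant method has maximal risk at least $c\min(1,\kappa^2)$ over $\mathcal P(1)$.*

In the worst case, then, these methods do no better at $\vartheta=1$ than the rate for $\vartheta=2$. Section 4 shows that this can cost them a factor of $(p/n)^{1/2}$, up to logarithms.

## 4. Methods that attain the bounds

Let $m=\lfloor n/5\rfloor$, and divide the cases into three subsamples of sizes $m+2$, $m+1$ and $n-2m-3$.

1. From the first subsample, form a positive definite weight matrix $W$.
2. From the second, form the reduction of $X$ with components $(X_i-\bar X)^TWX$. With probability one it has dimension $m$.
3. In the third, regress $Y$ on this reduction by least squares with an intercept, and use the fit to predict $Y_N$.

The prediction does not depend on the scale of $W$, and it requires no knowledge of $h$.

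### 4.1. $W$ fixed

**Proposition 4.1.** *Assume model (1) with $h(p)\ge h$ and $40\le n\le p$. Let $W$ be nonrandom, and scale it so that the eigenvalues $\lambda_k=\lambda_k(W\Delta)$ are all at least 1. Then the risk is at most 3, and it is also at most*
$$C\Big\{\frac{\lambda_1}h+\frac{\sum_k\lambda_k^2}{nh^2}\Big\}.\tag{7}$$
*If $t\ge1$ satisfies*
$$\sum_k\min(\lambda_k^2,t^2)\le mt^2/2,\tag{8}$$
*then the risk is at most $Ct/h$.*

Condition (8) allows a number of eigenvalues proportional to $n$ to be arbitrarily large. The weight matrix therefore need not approximate $\Omega$ in spectral norm.

With $W=\Omega$, bound (7) matches Proposition 3.1(a), which is thus the exact rate for known $\Delta$. With $W=3MI_p$, (4) shows that $t=6M^2p/m$ satisfies (8), so
$$\mathcal R(\vartheta)\le C\min(1,\kappa^2).\tag{9}$$
If $\vartheta<1$, the same $W$ has $\lambda_1\le C/(1-\vartheta)$ and $\sum_k\lambda_k^2\le Cp/(1-\vartheta)$. Using these bounds in (7) for $\vartheta<1$, and using (9) for $\vartheta>1$, gives the following.

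**Corollary 4.1.** *Under the assumptions of Section 2, if $\vartheta\ne1$ then $cr\le\mathcal R(\vartheta)\le Cr/|1-\vartheta|$. The upper bound is attained with $W=I_p$.*

### 4.2. $W$ estimated

By Proposition 3.3, we need a different weight matrix at $\vartheta=1$. The next result supplies one that is never smaller than $\Omega$ and is much larger in only a few directions.

**Proposition 4.2.** *Under the assumptions of Section 2, there is a constant $C_0$ with the following property. If $n\ge C_0\log p$, there is an estimator $\widehat\Omega$, depending on $M$, $\vartheta$ and the first subsample, such that for every $\Delta\in\mathcal D(\vartheta)$, with probability at least $1-1/p$, we have $\widehat\Omega\preceq C\ell I_p$ and*
$$1\le\lambda_k(\widehat\Omega\Delta)\le C\ell^9\Big(1+\frac p{nk}\Big)\Big(1+\frac{\delta p}k\Big),\qquad k=1,\dots,p.\tag{10}$$

The construction rests on two properties of diagonal dominance. First, apart from about $p/q$ directions, $\Delta$ is comparable with a sum of conditional covariance matrices of sets of at most $q$ predictors, each given all the others. Second, each of these matrices can be estimated to within a factor of about $1+q/n$, although the conditioning set may be far larger than the sample. Taking $W=\widehat\Omega$ gives our main result.

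**Proposition 4.3.** *Under the assumptions of Section 2,*
$$\mathcal R(\vartheta)\le\frac{C\ell^9}h\Big\{\Big(\frac pn\Big)^{1/2}+\frac p{n^2}+\frac{\delta p}n\Big(1+\frac p{n^2}\Big)\Big\}.\tag{11}$$
*If either (a) $n\ge p^{1/2}$, or (b) $n\ge p^{1/3}$ and $\vartheta\le1$, then*
$$cr\le\mathcal R(\vartheta)\le Cr\log^{10}p.\tag{12}$$

The constants in (12) do not depend on $\vartheta$, so (6) describes the passage from one regime to the next. Propositions 3.1, 3.2 and 4.3 together give the following consistency statement.

**Corollary 4.2.** *Let $p\to\infty$ with $n=\lfloor p^\alpha\rfloor$ and $h=p^\eta$, where $\alpha,\eta\in(0,1]$.*

*(a) If $\alpha\ge1/3$, then $\mathcal R(1)\to0$ if and only if $\eta>(1-\alpha)/2$. This is also the condition for consistency when $\Delta$ is known.*

*(b) If $\alpha<1/3$, then $\mathcal R(1)$ stays bounded away from 0 for $\eta<(3-5\alpha)/4$, a value that exceeds $(1-\alpha)/2$. It tends to 0 for $\eta>1-2\alpha$.*

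## 5. Discussion

Diagonal dominance restricts $\Omega$ only through $p$ inequalities and leaves all $p(p+1)/2$ elements unknown. Yet, with bounded diagonals and $n\ge p^{1/3}$, it gives the same consistency threshold as complete knowledge of $\Delta$, up to logarithms. Relaxing the inequalities by any fixed factor moves the threshold from $(p/n)^{1/2}$ to $p/n$.

Our bounds leave polynomial gaps in two cases. One is near $\vartheta=1$ when $n<p^{1/3}$. The other is for $\vartheta$ decreasing to 1 when $p^{1/3}\le n<p^{1/2}$. We have not tried to minimize the powers of $\log p$. Finally, $\widehat\Omega$ involves a search that we do not know how to carry out in polynomial time, so Proposition 4.3 concerns what is statistically possible. The method of Corollary 4.1 needs only least squares.

## Appendix A: Preliminary results

We write $\mathcal I$ for mutual information and $\operatorname{Ent}$ for differential entropy. Symbols introduced within a proof are local to it. We use four standard facts.

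**(F1)** If $G\sim W_k(I_k,\nu)$ with $\nu>k+1$, then $\mathrm E(G^{-1})=I_k/(\nu-k-1)$ (von Rosen, 1988). Consequently, in a normal regression with $m$ predictors and residual variance $\rho$, least squares with an intercept on $\nu>m+2$ cases has mean squared prediction error $\rho(1+1/\nu)(\nu-2)/(\nu-m-2)$.

**(F2)** For $k\le m$, all singular values of an $m\times k$ standard normal matrix lie within $k^{1/2}+x$ of $m^{1/2}$, with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

**(F3)** If a parameter has a standard normal prior and a smooth likelihood with Fisher information $J$, then every estimator has Bayes mean squared error at least $1/(1+\mathrm EJ)$ (Van Trees, 1968).

**(F4)** For $u\in\mathbb R^k$ and any observation $O$,
$$\operatorname{Ent}(u|O)\le(k/2)\log\{2\pi e\,\mathrm E\|u-\mathrm E(u|O)\|^2/k\}$$
(Cover and Thomas, 2006, Ch. 8). In particular, a standard normal $Y$ cannot be predicted from $O$ with mean squared error below $\exp\{-2\mathcal I(Y;O)\}$.

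A positive definite matrix $B$ is diagonally dominant if $B_{jj}\ge\sum_{k\ne j}|B_{jk}|$ for all $j$. In that case
$$x^TBy=\sum_\phi c_\phi\,\phi(x)\phi(y),\qquad c_\phi\ge0,\tag{13}$$
where each $\phi$ is a linear form $x_j\pm x_k$ or $x_j$.

For $S\subset\{1,\dots,p\}$, let $B^{[S]}$ be the $p\times p$ matrix that equals $(B_{SS})^{-1}$ on $S\times S$ and zero elsewhere. Then
$$\theta^TB^{[S]}\theta=\max_{\operatorname{supp}(y)\subset S}(2\theta^Ty-y^TBy),\qquad xx^T\preceq(x^TBx)B^{[S]}\ \text{ if }\operatorname{supp}(x)\subset S.\tag{14}$$
A *$q$-packing* is a family of weights $w_S\ge0$ on sets of size at most $q$, with $\sum_{S\ni j}w_S\le1$ for every $j$. We put $B^{[w]}=\sum_Sw_SB^{[S]}$.

The first lemma is the usual overlap bound for additive Schwarz methods (Toselli and Widlund, 2005).

**Lemma A.1.** *If $B$ is diagonally dominant and $w$ is a packing, then $B^{[w]}\preceq2B^{-1}$.*

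*Proof.* Let $x_S=B^{[S]}\theta$ and $x=\sum_Sw_Sx_S$. For each form $\phi$ in (13), the sets with $\phi(x_S)\ne0$ have total weight at most 2. The Cauchy-Schwarz inequality gives $x^TBx\le2\sum_Sw_Sx_S^TBx_S=2\theta^Tx$. Hence
$$\theta^TB^{-1}\theta\ge\theta^Tx-x^TBx/4\ge\theta^Tx/2=\theta^TB^{[w]}\theta/2.\qquad\square$$

The next lemma is a converse up to a term of low rank. It is a matrix form of the principle of Arora, Barak and Steurer (2015) that many small Laplacian eigenvalues must come from small sets. The idea of truncating a diffusion is also taken from there.

**Lemma A.2.** *Let $B$ be diagonally dominant with eigenvalues in $[1/(Mp),5M]$. For every $q\ge1$ there are a $q$-packing $w$ and a matrix $F\succeq0$ such that*
$$B^{-1}\preceq C\ell^3B^{[w]}+F,\qquad\operatorname{rank}(F)\le C\ell p/q.$$
*If $q\ge p$ we may take $F=0$.*

*Proof.* If $q\ge p$, give weight one to the full set. Otherwise let $\mathcal T$ consist of the integer powers of 2 in $[1/(10M),Mp]$, so that $|\mathcal T|\le C\ell$. Put $G_t=(I_p+tB)^{-1}$, with columns $g_{ti}$. Every eigenvalue $b$ of $B$ has $1/2\le tb\le1$ for some $t\in\mathcal T$. Therefore
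$$B^{-1}\preceq8\sum_{t\in\mathcal T}tG_t^2=8\sum_{t,i}t\,g_{ti}g_{ti}^T.\tag{15}$$
Diagonal dominance gives $\|(I_p+tB)x\|_\infty\ge\|x\|_\infty$. So the rows and columns of $G_t$ have $\ell_1$ norm at most 1.

Let $\psi$ be odd, nondecreasing and 1-Lipschitz, and apply it to $g=g_{ti}$ elementwise. Each form in (13) satisfies $\phi\{\psi(g)\}^2\le\phi\{\psi(g)\}\phi(g)$. Also $tBg=e_i-g$, where $e_i$ is the $i$th coordinate vector, and $\psi(g)^Tg\ge0$. Thus
$$t\,\psi(g)^TB\psi(g)\le\psi(g)^T(e_i-g)\le\sup|\psi|.\tag{16}$$

Let $\pi_l$ denote truncation to $[-2^{-l},2^{-l}]$, let $\psi_l=\pi_{l-1}-\pi_l$, and let $J=\lfloor\log_2q\rfloor$. Then $g=\sum_{l=1}^J\psi_l(g)+\pi_J(g)$, so
$$gg^T\preceq2J\sum_{l=1}^J\psi_l(g)\psi_l(g)^T+2\pi_J(g)\pi_J(g)^T.$$
Bound (16) applies to each $\psi_l$ and to $\pi_J$.

The support of $\psi_l(g_{ti})$ is $S_{til}=\{j:|(G_t)_{ji}|>2^{-l}\}$, which has at most $2^l\le q$ elements. For fixed $t$ and $l$, each $j$ belongs to at most $2^l$ of these sets. Giving $S_{til}$ the weight $2^{-l}/(J|\mathcal T|)$, and adding the weights of repeated sets, therefore defines a $q$-packing $w$. It is empty if $J=0$.

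By (14) and (16), $t\psi_l(g_{ti})\psi_l(g_{ti})^T\preceq2^{-l}B^{[S_{til}]}$. Substituting in (15) gives
$$B^{-1}\preceq16J^2|\mathcal T|B^{[w]}+R,\qquad R=16\sum_{t,i}t\,\pi_J(g_{ti})\pi_J(g_{ti})^T.$$
By (16), $\operatorname{tr}(BR)\le32|\mathcal T|p/q$. Hence $B^{1/2}RB^{1/2}$ has at most $64|\mathcal T|p/q$ eigenvalues above $1/2$, and $R\preceq(B^{-1}+F)/2$ for some $F\succeq0$ of at most that rank. Moving $B^{-1}/2$ to the left side completes the proof. $\square$

For $\Delta\in\mathcal D(\vartheta)$, define $B=\Omega+aI_p$ with $a=2M\delta$. Then
$$B_{jj}-\sum_{k\ne j}|B_{jk}|\ge a/2\ge0,\tag{17}$$
and by (4) the eigenvalues of $B$ lie in $[1/(Mp),5M]$. Both lemmas therefore apply to $B$.

**Lemma A.3.** *Let $\Delta,\Delta'\in\mathcal D(\vartheta)$ have the corresponding matrices $B,B'$. Suppose that, for an integer $s\ge1$, $\Delta'_{SS}\preceq4\Delta_{SS}$ whenever $|S|\le s+1$. Then, for every $q$ and every $q$-packing $w$,*
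$$(B')^{[w]}\preceq4B^{[w]}+36M(q/s)I_p.$$

*Proof.* We begin with Maurey's sampling argument, as in the transfer principle of Oliveira (2016). Let $H=4\Delta-\Delta'$ and $\|\zeta\|_1=1$. Let $\tilde\zeta$ be the average of $s+1$ independent vectors, each equal to $\operatorname{sign}(\zeta_j)e_j$ with probability $|\zeta_j|$. Then
$$0\le(s+1)\mathrm E(\tilde\zeta^TH\tilde\zeta)=s\,\zeta^TH\zeta+\sum_j|\zeta_j|H_{jj}.$$
By homogeneity, every $\zeta$ satisfies
$$\zeta^T\Delta'\zeta\le4\zeta^T\Delta\zeta+4M\|\zeta\|_1^2/s.\tag{18}$$

Now let $S$ have any size, let $\theta$ be supported on $S$, and put $x=B^{[S]}\theta$. The vector $Bx$ agrees with $\theta$ on $S$. By (17),
$$\|\theta\|_1\ge\sum_{j\in S}|x_j|\Big(B_{jj}-\sum_{k\in S\setminus\{j\}}|B_{kj}|\Big)\ge\frac a2\|x\|_1+\|(Bx)_{S^c}\|_1.$$
So $\zeta=\Omega x=Bx-ax$ has $\|\zeta\|_1\le3\|\theta\|_1\le3|S|^{1/2}\|\theta\|$. For $y$ supported on $S$, we obtain from (18)
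$$\begin{aligned}2\theta^Ty-y^TB'y&=(2\zeta^Ty-y^T\Omega'y)+a(2x^Ty-\|y\|^2)\\&\le\zeta^T\Delta'\zeta+a\|x\|^2\\&\le4x^TBx+36M|S|\,\|\theta\|^2/s.\end{aligned}$$
Since $x^TBx=\theta^TB^{[S]}\theta$, (14) gives $(B')^{[S]}\preceq4B^{[S]}+36M(|S|/s)\sum_{j\in S}e_je_j^T$. Summing with the weights $w_S$ proves the lemma. $\square$

The last lemma contains the examples for Propositions 3.1(b) and 3.2. It compares normal mixtures through their moments, following Cai and Low (2011) and Wu and Yang (2020).

**Lemma A.4.** *Let $d\ge1$ be an integer. Put $k=1$ if $d=1$ and $k=\lceil n^{2d-3}\log p\rceil$ otherwise. Suppose that*
$$nk^2\le p,\qquad0<\tau\le\frac1{4n}\Big(\frac{nk^2}p\Big)^{1/(2d)},\qquad\frac{\tau p}{1+\tau p}\le\vartheta.$$
*Then $\mathcal R(\vartheta)\ge c_d\min\{1,\tau p/(kh)\}$, where $c_d>0$ depends only on $d$.*

*Proof.* If $p<40k$, then $\tau p/k\le1$ and (3) suffices. Otherwise let $p_0=\lfloor p/2\rfloor$, $q=\lfloor p_0/(4k)\rfloor\ge5$ and $g^2=2h/q$.

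*The prior.* In each case, let $Y$, the effects $z_1,\dots,z_k$ and the errors $\xi_j$ be independent standard normal variables. We use $q$ signal predictors and $p_0$ auxiliary predictors, given respectively by
$$X^{(j)}=gY+\tau^{1/2}z_1+\xi_j\qquad\text{and}\qquad X^{(j)}=\tau^{1/2}s_jz_{i(j)}+\xi_j.$$
The remaining predictors equal $\xi_j$. The labels $i(j)$ and $s_j$ are parameters, common to all cases. We draw them independently, with $i(j)$ uniform on $\{1,\dots,k\}$ and $s_j=0,1,-1$ with probabilities $1/2,1/4,1/4$.

By (5), $\Delta\in\mathcal D(\vartheta)$ for all labels. Let $A$ be the event that at least $q$ auxiliary predictors have $i(j)=1$ and $s_j\ne0$. Their number is binomial with mean $p_0/(2k)\ge2q\ge10$, so $\Pr(A)\ge1/2$ by Chebyshev's inequality. On $A$, (5) gives
$$h(p)\ge g^2\{q-\tau q^2/(1+2\tau q)\}\ge g^2q/2=h.$$
The prior conditioned on $A$ is therefore supported on $\mathcal P(\vartheta)$.

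*Reduction to an information bound.* From now on $z=(z_1,\dots,z_k)$ denotes the effects of the new case, and $Z$ denotes those of the $n$ observed cases. Let $O$ consist of $Z$ and the auxiliary predictors of all $n+1$ cases. Let $U=gY_N+\tau^{1/2}z_1$. The data and $X_N$ are functions of $(U,O)$ and of variables independent of $(Y_N,U,O)$. Given $A$, the response $Y_N$ is independent of $(z_1,O)$, so
$$\mathcal I(Y_N;U,O|A)\le\mathcal I(Y_N;U)+\mathcal I(Y_N,U;O|A)=\tfrac12\log(1+g^2/\tau)+\mathcal I(z_1;O|A).$$
By (F4),
$$\mathcal R(\vartheta)\ge\frac{\tau q}{\tau q+2h}\exp\{-2\mathcal I(z_1;O|A)\}.$$

Under the unconditioned prior we have $\Pr(A)\,\mathcal I(z_1;O|A)\le\mathcal I(z_1;O)+\log2$. We also have $k\,\mathcal I(z_1;O)\le\mathcal I(z;O)$, because the $z_i$ are independent and enter $O$ symmetrically. Since $q\asymp p/k$, it remains to show that $\mathcal I(z;O)\le C_dk$ under the unconditioned prior.

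*The information bound.* Let $\mu_i\in\mathbb R^{n+1}$ be $\tau^{1/2}$ times the vector of values of the $i$th effect, with the new case last. Given $(Z,z)$, the auxiliary predictors form $p_0$ independent vectors in $\mathbb R^{n+1}$ with density
$$f_z(x)=\frac12f_0(x)+\frac1{4k}\sum_{i=1}^k\{f_0(x-\mu_i)+f_0(x+\mu_i)\},$$
where $f_0$ is the standard normal density. For each multi-index $\alpha$ of even degree whose last entry is positive, put
$$\Phi_\alpha(z)=(p/\alpha!)^{1/2}\,k^{-1}\sum_i\mu_i^\alpha.$$
Recall that $f_0(x-\mu)/f_0(x)=\sum_\alpha\mu^\alpha H_\alpha(x)/\alpha!$, where the Hermite polynomials $H_\alpha$ are orthogonal under $f_0$ with squared norms $\alpha!$. The Kullback-Leibler divergence is at most the $\chi^2$ divergence, and $f_{z'}\ge f_0/2$. Hence, for two values $z,z'$ and the same $Z$,
$$p_0\operatorname{KL}(f_z,f_{z'})\le2p_0\int(f_z-f_{z'})^2/f_0\le\tfrac12\|\Phi(z)-\Phi(z')\|^2.\tag{19}$$

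Let $V_d=\sum_{|\alpha|\ge2d}\mathrm E\operatorname{var}(\Phi_\alpha|Z)$ and $Q=\|\mu_1\|^2/\tau\sim\chi^2_{n+1}$. Independence of the $\mu_i$ and the multinomial theorem give
$$V_d\le\frac pk\sum_{l\ge d}\frac{\tau^{2l}}{(2l)!}\,\mathrm E\{Q^{2l}-(Q-z_1^2)^{2l}\}.$$
The last expectation is at most $2l\,\mathrm E(z_1^2Q^{2l-1})=2l\,\mathrm E(Q^{2l})/(n+1)$. Moreover,
$$\mathrm E(Q^{2l})=\prod_{i=0}^{2l-1}(n+1+2i)\le(n+1)^{2l}(2l)!.$$
By assumption $\tau(n+1)\le\frac12(nk^2/p)^{1/(2d)}\le\frac12$, so
$$V_d\le\frac p{kn}\sum_{l\ge d}2l\{\tau(n+1)\}^{2l}\le C_dk.$$
Starting the same sum at $l=1$ shows that $\mathrm E\operatorname{var}(\Phi_\alpha|Z)\le p$ for every $\alpha$.

Let $D$ be the number of coordinates of $\Phi$ with degree below $2d$. Then $D=0$ if $d=1$, and $D\le C_dn^{2d-3}$ otherwise. Let $R$ consist of these coordinates with independent standard normal noise added. The capacity bound for the normal channel gives $\mathcal I(z;R|Z)\le(D/2)\log(1+p)$.

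Let $z'$ be a conditionally independent copy of $z$ given $(Z,R)$. Convexity of the divergence and (19) give
$$\mathcal I(z;O|Z,R)\le\tfrac12\mathrm E\|\Phi(z)-\Phi(z')\|^2=\sum_\alpha\mathrm E\operatorname{var}(\Phi_\alpha|Z,R)\le D+V_d.$$
The last step holds because $R$ estimates each of the $D$ low-degree coordinates with mean squared error 1. Since $z$ is independent of $Z$, we conclude that
$$\mathcal I(z;O)\le(D/2)\log(1+p)+D+V_d\le C_dk.\qquad\square$$

## Appendix B: Proofs

**Proof of Proposition 3.1.** The bound $\mathcal R(\vartheta)\ge cr$ follows from the three parts, because $K=\max(K_0,\delta p/n)$.

(a) Let $X^{(j)}=s_jgY+\xi_j$, where $g^2=h/p$, the variables $Y$ and $\xi_j$ are independent standard normal, and the parameters $s_j$ are independent random signs. Then $\Delta=I_p$ and $h(p)=h$. Given $\mu=g(Y_1,\dots,Y_n,Y_N)^T$, the predictors form $p$ independent vectors $x$, each from the equal mixture of $N(\mu,I_{n+1})$ and $N(-\mu,I_{n+1})$.

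The score of one such vector for the last coordinate $\mu_N$ is $x_N\tanh(\mu^Tx)-\mu_N$. Its variance is at most 1, because it is the conditional expectation of the standard normal variable $s_jx_N-\mu_N$. If $\|\mu\|\le1$, its variance is also at most $\mathrm E\{x_N^2(\mu^Tx)^2\}\le10\|\mu\|^2$, by the Cauchy-Schwarz inequality. So the variance never exceeds $10\|\mu\|^2$.

The expected Fisher information for $Y_N$ is therefore at most $10pg^4(n+1)\le20nh^2/p$. By (F3), the Bayes risk is at least $1/(1+20nh^2/p)$. Together with (3), which also holds in this example, this proves (a).

(b) If $K_0\le2$, use (3). Otherwise apply Lemma A.4 with $d=1$ and $\tau=K_0/(4p)$. Its last condition is immediate if $\vartheta\ge1$. If $\vartheta<1$, it holds because $1+\tau p\le K_0\le(1-\vartheta)^{-1}$.

(c) By (3) we may assume that $\delta p/n\ge6$. Form $2n$ known groups of $q=\lfloor p/(2n)\rfloor\ge3$ predictors, and let $p_0=2nq\ge p/2$. Any remaining predictors are independent standard normal noise, and we omit them from the notation. For $j$ in group $i$, let
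$$X^{(j)}=b^{1/2}z_0+z_i+\xi_j,\qquad\beta_j=gu_i,\qquad g^2=\frac\delta{8p_0},\qquad b=\frac h{g^2p_0^2}.$$
Put $Y=\beta^TX+\epsilon$. The variables $z_i$, $\xi_j$ and $\epsilon$ are independent standard normal. The parameter $u$ is uniform on $[1,2]^{2n}$, and $\Sigma$ does not depend on it.

We first check that these distributions lie in $\mathcal P(\vartheta)$. Let $P$ be the projection onto vectors that are constant within groups. Then
$$I_{p_0}-\Sigma^{-1}=\frac q{1+q}P+\Big(\frac1{1+q}-\frac1{1+q+bp_0}\Big)\frac{\mathbf 1\mathbf 1^T}{p_0}.$$
This matrix has nonnegative elements, row sums below 1 and diagonal elements at most $1/2$. So $\Sigma^{-1}$ is diagonally dominant, with diagonal in $[1/2,1]$.

Next, $\Omega=\Sigma^{-1}+\beta\beta^T$, and the row sums of $\beta\beta^T$ are at most $4g^2p_0=\delta/2$. Hence $\vartheta(\Delta)\le1+\delta$ and $\Omega_{jj}\le2$. The effect $z_0$ cancels from $X^{(j)}-Y/\mathbf 1^T\beta$, and $(\mathbf 1^T\beta)^2\ge\delta p_0/8\ge1$. It follows that
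$$\Delta_{jj}\le\operatorname{var}(X^{(j)}-Y/\mathbf 1^T\beta)\le2+2+1=5.$$
Finally, $h(p)=b(\mathbf 1^T\beta)^2+(1+q)\|\beta\|^2$ lies between $h$ and $4h+\delta q$. In particular $\sigma_Y^2\le5h+\delta q$.

Since $X_N$ is independent of $u$ and the data, the Bayes prediction is $\mathrm E(\beta|\text{data})^TX_N$. The covariance matrix of the group totals is at least $q^2I_{2n}$. So the Bayes mean squared error is at least $g^2q^2\,\mathrm E\|u-\mathrm E(u|\text{data})\|^2$.

Reveal the errors $\epsilon_1,\dots,\epsilon_n$, and condition on them and on $X_1,\dots,X_n$. As in Dicker (2012), the data then determine only the projection of $u$ on an $n$-dimensional subspace. Let $u',u''\in\mathbb R^n$ be orthonormal coordinates for this subspace and its complement. We have $\operatorname{Ent}(u)=0$ and $\operatorname{var}(u')=I_n/12$, so $\operatorname{Ent}(u''|u')\ge-(n/2)\log(2\pi e/12)$. By (F4),
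$$\mathrm E\|u''-\mathrm E(u''|u')\|^2\ge12n/(2\pi e)^2.$$
Since $g^2q^2n=\delta q/16$, the maximal risk is at least $c\delta q/(5h+\delta q)$. This proves (c). $\square$

**Proof of Proposition 3.2.** Let $k=\lceil n^{2d-3}\log p\rceil$. If $nk^2>p$, then $K_d\le2(p/n)^{1/2}$ and Proposition 3.1(b) applies. Otherwise use Lemma A.4 with the largest permitted $\tau$, for which
$$\frac{\tau p}k=\frac14\Big(\frac pn\Big)^{1/2}\Big(\frac p{nk^2}\Big)^{(d-1)/(2d)}\ge\frac{K_d}8.\qquad\square$$

**Proof of Proposition 3.3.** By (3) we may assume that $p\ge3n$. Form $2n+1$ groups of size $q=\lfloor p/(2n+1)\rfloor$, with indicator vectors $v_i$, and put $b=h/q$. With independent standard normal $z_i$ and $\xi\sim N(0,I_p)$, let
$$X=b^{1/2}z_0(v_1+v_2)+\sum_{i=1}^{2n+1}z_iv_i+\xi,\qquad Y=b^{1/2}z_0+z_1.$$
Then $\Delta$ has the form in (5), with $\tau_1=0$ and all $\tau_i\le2$. Also $h(p)\ge q(1+b)\ge h$, so the distribution lies in $\mathcal P(1)$.

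Let $\mathcal V$ be the orthogonal complement of $v_1+v_2$ in the span of the $v_i$. It has dimension $2n$, and $\Sigma$ acts on it as multiplication by $1+q$. The component of $\beta$ in $\mathcal V$ is $\beta_0=(v_1-v_2)/\{2(1+q)\}$, which satisfies $\beta_0^T\Sigma\beta_0\ge1/4$.

Apply a uniformly random orthogonal transformation of $\mathcal V$ to the predictors. This changes neither $\Sigma$ nor the risk of an invariant method, and it makes $\beta_0$ uniform on a sphere. Even with the errors revealed, the data determine only the projection of $\beta_0$ on an independent $n$-dimensional subspace of $\mathcal V$. The remainder has conditional mean zero, and on average it carries half the squared length. The mean squared error is thus at least $1/8$. Dividing by $\sigma_Y^2=1+h/q$ completes the proof. $\square$

**Proof of Proposition 4.1.** We may take $\sigma_Y=1$ and all means zero. Let $\rho\le1$ be the residual variance in the population regression of $Y$ on the reduction. The third subsample has at least $2m+2$ cases, so by (F1) the risk is at most $3\mathrm E(\rho)$. We bound $\rho$ by constructing one linear combination of the reduction. The construction adapts the analysis of randomized range finding in Halko, Martinsson and Tropp (2011).

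Transform $X$ by $\Delta^{-1/2}$ and a rotation, so that $X=uY+\xi$ with $\xi\sim N(0,I_p)$ and $\|u\|^2\ge h$, and the weight matrix becomes $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. The centered predictors of the second subsample span the same space as $m$ independent copies of $X$. Let $y\in\mathbb R^m$ hold the responses of these copies. After rotating the copies, given $y$, we may write this space as
$$\mathcal S=\operatorname{span}(u+z/\|y\|,\ Z),$$
where $(z,Z)$ is a $p\times m$ standard normal matrix independent of $y$. The reduction contains $b^TX$ for every $b\in\Lambda\mathcal S$. If also $b^Tu=1$, then $\rho\le\|b\|^2$.

Let $t\ge1$ be exceeded by at most $m/2$ of the $\lambda_i$. Put
$$\Lambda_t=\operatorname{diag}\{\min(\lambda_i,t)\},\qquad u^*=\Lambda^{-1}\Lambda_tu,\qquad H=u^T\Lambda_tu\ge h.$$
Let $P$ be the projection onto the span of $\Lambda u$ and the coordinate vectors with $\lambda_i>t$. Its rank $k$ is at most $m/2+1$. With $Q=I_p-P$, we have $Qu^*=Qu$ and $Q\Lambda u=0$.

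Let $a$ be the shortest solution of $PZa=P(u^*-u-z/\|y\|)$. Then
$$u+z/\|y\|+Za=u^*+\zeta,\qquad\zeta=Q(z/\|y\|+Za).$$
Given $(y,Pz,PZ)$, we have $\zeta\sim N(0,vQ)$ with $v=\|y\|^{-2}+\|a\|^2$. By (F1), and because $m\ge8$,
$$\mathrm E(v)=\frac1{m-2}+\frac{\|u^*-u\|^2+k/(m-2)}{m-k-2}=\frac{1+\|u^*-u\|^2}{m-k-2}\le\frac8m(1+\|u^*-u\|^2).$$
The vector $b=\Lambda(u^*+\zeta)/H$ lies in $\Lambda\mathcal S$ and satisfies $b^Tu=1$. Since $\|\Lambda u^*\|^2\le tH$, it follows that
$$\mathrm E(\rho)\le\frac tH+\frac{8(1+\|u^*-u\|^2)}{mH^2}\sum_{\lambda_i\le t}\lambda_i^2.$$

Taking $t=\lambda_1$ gives $u^*=u$ and proves (7). If $t$ satisfies (8), then at most $m/2$ eigenvalues exceed it, and $\|u^*-u\|^2\le\sum_{\lambda_i>t}u_i^2\le H/t$. Hence $\mathrm E(\rho)\le5t/h+4t^2/h^2$. Since $\rho\le1$, this gives $\mathrm E(\rho)\le9t/h$. $\square$

**Proof of Proposition 4.2.** Let $\widehat\Delta$ be the unbiased residual covariance matrix from the regression of $X$ on $Y$ in the first subsample, so that $m\widehat\Delta\sim W_p(\Delta,m)$. Put $s=\lfloor n/(C_0\ell)\rfloor\ge1$, and consider the event
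$$\tfrac12\Delta_{SS}\preceq\widehat\Delta_{SS}\preceq2\Delta_{SS}\quad\text{for all }|S|\le s+1.\tag{20}$$
For $C_0$ large enough we have $s+1\le m/64$. Then (F2), with $x=m^{1/2}/8$, bounds the probability that (20) fails by $2p^{s+1}e^{-m/128}$. This is at most $1/p$ for $C_0$ large enough.

Choose $\Delta'\in\mathcal D(\vartheta)$ that satisfies (20) in place of $\Delta$. The choice can be made measurably, since $\mathcal D(\vartheta)$ is compact and the constraints are closed. If there is no such matrix, set $\widehat\Omega=I_p$. Otherwise let $q$ range over the powers $1,2,4,\dots$ that are smaller than $2p$. Let $w'_q$ be the $q$-packing constructed for $B'$ in Lemma A.2, and define
$$\Gamma=\sum_q\Big\{I_p+\frac{(B')^{[w'_q]}}{1+q/s}\Big\},\qquad\widehat\Omega=C_1\ell\,\Gamma^{-1}.$$
Clearly $\widehat\Omega\preceq C_1\ell I_p$.

Assume now that (20) holds. Then $\Delta'$ exists, and Lemma A.3 applies to $\Delta$ and $\Delta'$ in either order. Together with Lemma A.1, it shows that every $q$-packing $w$ satisfies
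$$(B')^{[w]}\preceq8B^{-1}+36M(q/s)I_p,\qquad B^{[w]}\preceq8(B')^{-1}+36M(q/s)I_p.\tag{21}$$
We have $B^{-1}\preceq\Delta$ and $I_p\preceq3M\Delta$. The first inequality in (21) therefore gives $\Gamma\preceq C_1\ell\Delta$ for a suitable $C_1$ depending only on $M$. This is the lower bound in (10).

For the upper bound, apply Lemma A.2 to $B$, then the second inequality in (21), and then Lemma A.2 to $B'$. For each $q$ this gives
$$\begin{aligned}B^{-1}&\preceq C\ell^3\{(B')^{-1}+(q/s)I_p\}+F_1\\&\preceq C\ell^6\{(B')^{[w'_q]}+(q/s)I_p\}+F_2\\&\preceq C\ell^6(1+q/s)\Gamma+F_2.\end{aligned}$$
Here $\operatorname{rank}(F_2)\le C_2\ell p/q$ for a constant $C_2\ge1$, and $F_2=0$ if $q\ge p$. Given $k$, take the smallest $q$ that is at least $\min(p,2C_2\ell p/k)$. Then $\operatorname{rank}(F_2)\le k/2$ and $q/s\le C\ell^2p/(nk)$.

Next, $\Delta=(I_p+a\Delta)B^{-1}$, and these matrices commute. By (4), fewer than $k/2$ eigenvalues of $\Delta$ exceed $2Mp/k$. So $\Delta\preceq(1+2aMp/k)B^{-1}+F_3$ with $\operatorname{rank}(F_3)<k/2$. Combining the two bounds,
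$$\Delta\preceq C\ell^8\Big(1+\frac p{nk}\Big)\Big(1+\frac{\delta p}k\Big)\Gamma+F_4,\qquad\operatorname{rank}(F_4)<k.$$
The upper bound in (10) now follows from Weyl's inequality. $\square$

**Proof of Proposition 4.3.** Suppose first that $n<C_0\ell$. Then (11) follows from (9). If also $n\ge p^{1/3}$, then $p$ is bounded, and the upper bound in (12) holds because $r\ge1/p$.

Now let $n\ge C_0\ell$ and take $W=\widehat\Omega$. We apply Proposition 4.1 conditionally on the first subsample. The event on which Proposition 4.2 fails contributes at most $3/p\le3/h\le3r$ to the risk. We may therefore assume its conclusions, and we write $\lambda_k=\lambda_k(\widehat\Omega\Delta)$.

Let $L$ denote the expression in braces in (11). For $k>m/4$, (10) gives
$$\lambda_k\le C\ell^9\Big\{1+\frac p{nk}+\Big(1+\frac p{n^2}\Big)\frac{\delta p}k\Big\}.$$
Hence $\sum_{k>m/4}\lambda_k^2\le Cm\ell^{18}L^2$. The terms with $k\le m/4$ contribute at most $mt^2/4$ to the left side of (8). So (8) holds with $t=C\ell^9L$, which proves (11).

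Under (a) or (b) we have $p/n^2\le(p/n)^{1/2}$. If $\vartheta\ge1-(n/p)^{1/2}$, then $L\le4K$. The upper bound in (12) then follows from (11) and the bound $\mathcal R(\vartheta)\le3$.

It remains to treat $\vartheta<1-(n/p)^{1/2}$, where $K=(1-\vartheta)^{-1}$ and $\delta=0$. We may assume that $h\ge(p/n)^{1/2}$, since otherwise $r=1$. From $\widehat\Omega\preceq C\ell I_p$ and (4), we have $\lambda_1\le C\ell K$ and $\sum_k\lambda_k\le C\ell p$.

For $k\ge p/n$, (10) gives $\lambda_k\le C\ell^9$, so these terms contribute at most $C\ell^{10}p$ to $\sum_k\lambda_k^2$. For $k<p/n$ we have $\lambda_k\le C\min\{\ell K,\ \ell^9p/(nk)\}$. Since $\sum_{k\ge1}\min(x,y/k)^2\le2xy$, these terms contribute at most $C\ell^{10}Kp/n$. By (7), the risk is at most
$$C\ell^{10}\Big(\frac Kh+\frac p{nh^2}+\frac{Kp}{n^2h^2}\Big).$$
The last term in parentheses is at most $K/h$, because $h\ge(p/n)^{1/2}\ge p/n^2$. This proves the upper bound in (12). The lower bound is Proposition 3.1. $\square$

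## References

Arora, S., Barak, B. and Steurer, D. (2015). Subexponential algorithms for unique games and related problems. *J. ACM* **62**, Article 42.

Bickel, P. J. and Levina, E. (2004). Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli* **10** 989–1010.

Bing, X., Bunea, F., Strimas-Mackey, S. and Wegkamp, M. (2021). Prediction under latent factor regression: adaptive PCR, interpolating predictors and beyond. *J. Mach. Learn. Res.* **22**.

Bunea, F., Strimas-Mackey, S. and Wegkamp, M. (2022). Interpolating predictors in high-dimensional factor regression. *J. Mach. Learn. Res.* **23**.

Cai, T. T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* **106** 594–607.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

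Cook, R. D. and Forzani, L. (2019). Partial least squares prediction in high-dimensional regression. *Ann. Statist.* **47** 884–908.

Cook, R. D., Forzani, L. and Rothman, A. J. (2013). Prediction in abundant high-dimensional linear regression. *Electron. J. Stat.* **7** 3059–3088.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley, Hoboken.

Dang, H., Patil, P. and Rinaldo, A. (2026). High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality. arXiv:2612.42617.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1** 317–366. North-Holland, Amsterdam.

Dicker, L. (2012). Optimal estimation and prediction for dense signals in high-dimensional linear models. arXiv:1203.4572.

Dicker, L. H. and Foster, D. P. (2013). One-shot learning and big data with $n=2$. In *Advances in Neural Information Processing Systems* **26**.

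Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.* **53** 217–288.

Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. In *Advances in Neural Information Processing Systems* **33**.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* **166** 1175–1194.

Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Stat.* **5** 935–980.

Soloff, J. A., Guntuboyina, A. and Jordan, M. I. (2020). Covariance estimation with nonnegative partial correlations. arXiv:2007.15252.

Toselli, A. and Widlund, O. (2005). *Domain Decomposition Methods: Algorithms and Theory*. Springer, Berlin.

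Van Trees, H. L. (1968). *Detection, Estimation, and Modulation Theory, Part I*. Wiley, New York.

von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scand. J. Statist.* **15** 97–109.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.
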